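# Learning the g-Values Can Destroy the Focus of Real-Time Search

Claude

*Autonomous unpublished manuscript*

## Abstract

FALCONS is a real-time search method that borrows the f-values of A\* to keep its search near a shortest path. We ask whether it succeeds: can the region that it visits be bounded independently of the size of the domain? We study undirected domains with consistent heuristic values.

On uniform unit-cost trees whose heuristic values are $\alpha$ times the true distances, FALCONS visits almost every state, for every fixed $\alpha<1$. The fraction that it skips is exponentially small in the depth of the goal. The outcome depends sharply on how much the g-values may learn. If each may rise by at most $\beta$, then the search on these trees stays in a bounded region for every goal depth if and only if $3\alpha>1+\beta$. Thus, with frozen g-values, any accuracy above one third suffices. We prove a second sharp threshold for trees with random integer heuristic values. In domains with cycles, frozen g-values keep the search focused under an additional condition, which cannot be dropped. Learning the g-values from above instead confines the same successor-selection rule to the states that A\* may expand.

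## Introduction

Real-time search methods alternate between local planning and moving. Learning Real-Time A\* (LRTA\*) learns estimates of the goal distances, the h-values, and converges to a shortest path over repeated trials (Korf 1990). FALCONS also learns estimates of the start distances, the g-values, and moves to a successor with a smallest f-value (Furcy & Koenig 2000). It converges faster than LRTA\* in experiments, which its authors attribute to a sharper focus on the vicinity of a shortest path.

For A\*, focus is a theorem. A\* expands no state whose f-value exceeds the cost of a shortest path, so distant parts of the domain cost it nothing (Pearl 1985). In this paper, we ask whether FALCONS inherits a guarantee of this kind, and whether learning the g-values helps it to do so. One expects learning to help, since it brings the g-values closer to those of A\*. However, Furcy and Koenig also tested a version that never updates its g-values, and it had the smaller travel cost in two of seven cases.

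We show that the updates can remove the focus altogether. A g-value is useful because it makes the state that the agent came from look better than a state farther out. But only visited states have their g-values raised, so learning erodes exactly this preference. On uniform unit-cost trees with goal depth $d$, branching factor $b$, and heuristic values that are ninety percent of the true distances, A\* expands on the order of $b^{d/19}$ states. FALCONS with frozen g-values converges within $O(d^3b^{d/17})$ moves. FALCONS itself visits almost the whole tree once $d$ is large, however deep the tree is.

Earlier analyses bound the travel cost of LRTA\* in terms of the number of states (Koenig & Simmons 1993), or show that it must revisit states often (Sturtevant & Bulitko 2016). It is known that LRTA\* can get lost in infinite domains (Russell & Norvig 2010). Known ways to restrain it add machinery, such as explicit backtracking (Shue & Zamani 1993; Bulitko & Bulitko 2009; Sturtevant, Bulitko, & Björnsson 2010) or upper bounds on the goal distances (Shimbo & Ishida 2003). DePavia, Tani, and Vakilian (2024) confine a single search on trees under relative heuristic errors, with an agent that stores the explored graph and chooses from its whole frontier. We know of no earlier result on how far FALCONS strays. Our tree model follows the classical analyses of A\* (Pohl 1977; Gaschnig 1979).

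## Definitions

The domain has a finite state set $S$, a start $s_{start}$, and a different goal $s_{goal}$. Moving from $s$ to a successor $s'\in succ(s)$ costs $c(s,s')>0$. We write $dist(s,s')$ for the cost of a shortest path, and set $sd(s)=dist(s_{start},s)$, $gd(s)=dist(s,s_{goal})$, and $C^*=gd(s_{start})$.

The current values of $s$ are $g(s)$ and $h(s)$, written $g(s)/h(s)$ in examples. Its initial values are $g_0(s)$ and $h_0(s)$. We define
$$\Delta_g=g-g_0,\qquad \Delta_h=h-h_0,\qquad \varphi=g_0+h .$$
The initial values have *accuracy* $\alpha$ if $g_0\ge\alpha\cdot sd$ and $h_0\ge\alpha\cdot gd$ everywhere.

A *trial* leads from the start to the first arrival at the goal. A *run* repeats trials, keeping all values, until a trial changes none of them. A move from $s$ to $s'$ is *greedy* if $s'$ minimizes $c(s,s')+h(s')$. Each state has an ordering of its successors, fixed for the run, that settles remaining ties. Results hold for all orderings unless we say otherwise.

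## Assumptions

Domains are connected and undirected, with symmetric costs and no self-loops. The initial values are *consistent*: they are nonnegative, $g_0(s_{start})=h_0(s_{goal})=0$, and each of $g_0$ and $h_0$ differs by at most $c(s,s')$ across every edge $(s,s')$. Consistent values do not overestimate the true distances. The experiments of Furcy and Koenig also use undirected domains and consistent values. All real-time methods that we analyze have lookahead one.

## FALCONS

Figure 1 shows FALCONS with a limit $\beta\in[0,\infty]$ on how far each g-value may rise.

> 1. $s:=s_{start}$.
> 2. Let $f(z):=\max(g(z)+h(z),\,h(s_{start}))$. Choose $s'\in succ(s)$ with the smallest f-value. Settle ties by the smallest $c(s,s')+h(s')$, and then by the ordering.
> 3. If $s\ne s_{start}$, then $g(s):=\min\big(g_0(s)+\beta,\ \min_{z\in succ(s)}(c(s,z)+g(z))\big)$.
>    If $s\ne s_{goal}$, then $h(s):=\min_{z\in succ(s)}(c(s,z)+h(z))$.
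> 4. If $s=s_{goal}$, then end the trial. Otherwise set $s:=s'$ and go to 2.

*Figure 1: FALCONS($\beta$)*

Step 3 never decreases a consistent value, and it preserves consistency. The additional path-max terms of the published update rules have no effect on consistent values. Hence FALCONS($\infty$) is FALCONS. FALCONS(0) is the version without g updates, which we call *frozen FALCONS*. LRTA\* replaces Step 2 with a greedy move. TB-LRTA\* (Furcy & Koenig 2000) uses $\beta=\infty$ and chooses a greedy move with the smallest $g+h$.

The next lemma is essentially known. Convergence is due to Korf (1990) and, for $\beta\in\{0,\infty\}$, to Furcy and Koenig (2000). The last claim uses the argument of Sturtevant, Bulitko, and Björnsson (2010). We include a proof to cover all $\beta$.

**Lemma 1** *Every run of FALCONS($\beta$), LRTA\*, or TB-LRTA\* is finite, ends on a shortest path with $h(s_{start})=C^*$, and visits every state $s$ with $sd(s)+h_0(s)<C^*$.*

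*Proof.* Each value is an initial value plus a sum of costs, possibly plus $\beta$, and is bounded by a true distance. Thus values change only finitely often.

Consider a step of FALCONS($\beta$) at $s\ne s_{goal}$ that changes no value. Some successor $q$ has $c(s,q)+h(q)=h(s)$. Since $g(q)\le g(s)+c(s,q)$, we get $f(q)\le f(s)$. The chosen successor therefore satisfies either $f(s')<f(s)$, or $f(s')=f(s)$ and $c(s,s')+h(s')\le h(s)$. Such steps cannot form a cycle, so the run is finite.

In the last trial, $f(s_{start})$ is already the least possible f-value, so the second alternative always holds. That trial thus costs at most $h(s_{start})\le C^*$, and equality follows. The greedy methods give the same conclusions, because each step without a change has $c(s,s')+h(s')=h(s)$.

Finally, an unvisited state $s$ keeps its initial value, so consistency gives $C^*=h(s_{start})\le sd(s)+h_0(s)$. ∎

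## What the g-Values Do

In this section, we prove two lemmas that hold in all of our domains. The first shows that learned g-values can merely copy the h-values. The second shows that g-values that learn little hold the agent back.

**Learned g-values copy the h-values:** Let $Z$ be a set of states that contains neither the start nor the goal. Suppose that $g_0-h_0$ is equal at the two ends of every edge that touches $Z$. Such sets arise where a step away from the start is also a step away from the goal. Define
$$K(s)=\min_{z\notin Z}\big(dist(s,z)+h_0(z)-h_0(s)\big),\qquad K_\beta(s)=\min(K(s),\beta).$$
Thus $K(s)$ measures how much the initial values underestimate the cost of leaving $Z$.

**Lemma 2** *Under Step 3, however successors are selected, $\min(\Delta_g(s),K_\beta(s))=\min(\Delta_h(s),K_\beta(s))$ holds for all states at all times.*

*Proof.* Both sides are zero initially, and they remain zero outside $Z$. Consider an update of $s\in Z$. For $z\in succ(s)$, let
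$$\rho(z)=c(s,z)+h_0(z)-h_0(s)=c(s,z)+g_0(z)-g_0(s)\ge0 .$$
The update sets $\Delta_h(s)=\min_z(\rho(z)+\Delta_h(z))$. Since $K_\beta(s)\le\rho(z)+K_\beta(z)$ for every successor $z$, it follows that
$$\min(\Delta_h(s),K_\beta(s))=\min\Big(K_\beta(s),\ \min_z\big(\rho(z)+\min(\Delta_h(z),K_\beta(z))\big)\Big).$$
The same formula holds for $\Delta_g$, because $K_\beta(s)\le\beta$ absorbs the limit in Step 3. The two right-hand sides agree by induction. ∎

For FALCONS, therefore, $\Delta_g=\Delta_h$ wherever $\Delta_h<K$. If this holds for all successors of a state in $Z$, then they have a common value of $g-h$. With unit costs, FALCONS then makes exactly the move that LRTA\* would make.

**Limited g-values hold the agent back:** Let $r(s,s')=c(s,s')+g_0(s)-g_0(s')\ge0$. This is the part of the cost of a move that the initial g-values fail to register.

**Lemma 3** *Let $\beta<\infty$. Suppose that a trial of FALCONS($\beta$) visits a state $x$ on a shortest path from the start to the goal, and later a state $y$. Then some simple path $x=x_0,\dots,x_k=y$ satisfies*
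$$g_0(y)+h_0(y)\le C^*+\sum_{i<k}\big(r(x_i,x_{i+1})+\beta\big).$$

*Proof.* The case $y=x$ is immediate. Otherwise, consider the part of the trial from the visit to $x$ until the next visit to $y$. Let $x_0=x$, and let $x_{i+1}$ be the state entered when $x_i$ is left for the last time in this part. This gives a simple path that ends in $y$. Let $L_i$ be the value of $\varphi(x_{i+1})$ at that last departure from $x_i$.

The successor of $x$ on the shortest path has an f-value of at most $C^*$. Since $\varphi\le f$, we get $L_0\le C^*$.

After the last departure from $x_i$, consistency gives $\varphi(x_i)\le L_i+r(x_i,x_{i+1})$, and this value no longer changes in the part considered. At the last departure from $x_{i+1}$, the agent chooses $x_{i+2}$ although $x_i$ is available. Hence
$$L_{i+1}\le f(x_{i+2})\le f(x_i)\le\max\big(L_i+r(x_i,x_{i+1})+\beta,\ C^*\big).$$
The claim follows by induction, since $g_0(y)+h_0(y)\le L_{k-1}$. ∎

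## Trees: The Accuracy Threshold

A *uniform tree* is a complete $b$-ary tree of depth $D$ with unit costs and $b\ge2$. The start is the root, and the goal has depth $d\le D$. Each edge has a *weight* in $[0,1]$. The values $g_0(s)$ and $h_0(s)$ are the total weights of the paths from $s$ to the start and to the goal.

The shortest path is $s_0,\dots,s_d$. Every other state $x$ is a *side state*. It is attached to the nearest $s_i$, at a distance $n(x)$, and we denote its parent by $\pi(x)$. Lemma 2 applies to the set of side states, and $K(x)$ is $n(x)$ minus the weight of the path from $s_i$ to $x$.

In this section, all weights equal $\alpha\in[0,1)$. Then A\* expands $\Theta(b^{d(1-\alpha)/(1+\alpha)})$ states. Hidden constants may depend on $\alpha$ and $b$, but not on $d$ or $D$. We call a successor-selection rule *monotone* if it never picks a successor when another one has both a strictly smaller g-value and a strictly smaller h-value.

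**Theorem 1** *There is a number $R$, depending only on $\alpha$, such that the following holds on uniform trees with all weights $\alpha<1$. If $3\alpha\le1+\beta$, then every run of FALCONS($\beta$) visits at least $(1-b^{R-d})|S|$ states. So does every monotone rule that uses Step 3 with $\beta=\infty$, completes its trials, and eventually raises $h(s_{start})$ to $C^*$. This includes FALCONS, LRTA\*, and TB-LRTA\*.*

**Theorem 2** *Let $3\alpha>1+\beta$ and $\gamma=(1-\alpha)/(3\alpha-1-\beta)$. On uniform trees with all weights $\alpha<1$, FALCONS($\beta$) stays within distance $\gamma d$ of the shortest path and visits at most $2(d+1)b^{\gamma d}$ states. If $\beta=0$, its first trial takes $d$ moves and its run takes $O(d^3b^{\gamma d})$ moves.*

**Theorem 3** *Let $3\alpha>1+\beta$. On every unit-cost tree, with any consistent initial values of accuracy $\alpha$, FALCONS($\beta$) visits only states with $sd(s)\le(1+\alpha)C^*/(3\alpha-1-\beta)$. If $\beta=0$, this holds for arbitrary positive costs.*

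**At or below the threshold, the search spreads everywhere:** We prove Theorem 1. We first claim that every side state $x$ satisfies
$$\Delta_h(x)\ge\min(K(x),1+\alpha)$$
from its first update on. An update sets $\Delta_h(x)$ to the least of $\Delta_h(\pi(x))+1-\alpha$ and the values $\Delta_h(y)+1+\alpha$ for the children $y$. We have $K(x)=K(\pi(x))+1-\alpha$. The parent either lies on the shortest path, where $K=0$, or is a side state that was updated earlier. The claim follows by induction on $n(x)$.

Let $m=1+\lceil(1+\alpha)/(1-\alpha)\rceil$. Suppose that the agent is in a side state $x$ with $n(x)\ge m$ and parent $u$, and that a child $y$ of $x$ is unvisited. Then $K(u)\ge1+\alpha$, so the claim and Lemma 2 give
$$\Delta_h(u)\ge1+\alpha,\qquad \Delta_g(u)\ge\min(1+\alpha,\beta)\ge3\alpha-1 .$$
Both initial values of $y$ exceed those of $u$ by $2\alpha$. Therefore
$$h(u)>h(y)\qquad\text{and}\qquad g(u)+h(u)\ge g(y)+h(y),$$
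and FALCONS($\beta$) prefers $y$ to $u$. If $\beta=\infty$, then also $g(u)>g(y)$, and no monotone rule picks $u$. But the agent must move from $x$ to $u$ to finish the trial. It therefore visits every child of $x$ and, by induction, every descendant.

A side state attached to $s_i$ at distance $m$ has $sd+h_0=i+m+\alpha(d-i+m)$. This is less than $d$ if $d-i>R$, where $R=m(1+\alpha)/(1-\alpha)$. All such states are visited, by the last step of the proof of Lemma 1. Hence all side states attached to $s_i$ with $i<d-R$ are visited.

If $d\le R$, there is nothing to prove. Otherwise, the unvisited states lie in the subtree of $s_j$ with $j=\lceil d-R\rceil$, which has at most $b^{-j}|S|$ states. ∎

**Above the threshold, the search stays near the path:** We prove Theorem 2. Let $y$ be a visited side state, and apply Lemma 3 from the state to which $y$ is attached. There is only one simple path, and we obtain
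$$\alpha d+2\alpha\,n(y)\le d+(1-\alpha+\beta)\,n(y).$$
Thus $n(y)\le\gamma d$, and the number $V$ of visited states is at most $2(d+1)b^{\gamma d}$.

Now let $\beta=0$. In the first trial, $s_{i+1}$ has a smallest f-value and the strictly smallest h-value among the successors of $s_i$. This trial therefore takes $d$ moves.

To bound the run, note that every move to a child is greedy, because no successor has a larger g-value than a child. Consider an upward move from any state $x$ to its parent $u$. Let $e$ be the h-value of $x$ when it was last entered from $u$, so that $h(u)=e+1$. Every child $y$ of $x$ has just lost to $u$. Thus either $h(y)\ge h(u)$ or $\varphi(y)>\varphi(u)$, and in both cases $h(y)\ge h(u)-2\alpha$. The update at $x$ therefore leaves $h(x)\ge e+2(1-\alpha)$.

Since $h(x)$ can rise by only $(1-\alpha)gd(x)$ in total, there are at most $gd(x)/2=O(d)$ upward moves from $x$. The run thus has $U=O(dV)$ upward moves.

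A trial without upward moves follows the shortest path greedily. If it changes any value, then the last h-value that it changes becomes exact. Hence there are at most $d+1$ such trials, and at most $U+d+1$ trials in all. The run takes at most $d(U+d+1)+2U=O(d^2V)$ moves. ∎

**Other trees are no worse:** For Theorem 3, apply Lemma 3 from the start. It gives
$$2g_0(s)+h_0(s)\le C^*+(1+\beta)\,sd(s),$$
where unit costs are needed only if $\beta>0$. Now substitute $g_0(s)\ge\alpha\,sd(s)$ and $h_0(s)\ge\alpha(sd(s)-C^*)$. ∎

## Tie-Breaking

The heuristic values of standard benchmarks are integers and produce many ties. In this section, we show that the separation persists for such values. We give each edge of a uniform tree weight 0 with probability $p\in(0,1)$ and weight 1 otherwise. The heuristic values are then distances in an abstraction that contracts a random fraction $p$ of the edges. Karp and Pearl (1983) used a similar model for edge costs. The orderings are uniformly random, all random choices are independent, and $d\ge8$.

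**Theorem 4** *In this model, for every $p\in(0,1)$, each of FALCONS, LRTA\*, and TB-LRTA\* visits at least $p^{15}(b(1+p)/2)^{D-7}$ states in expectation. The probability that it visits a side state of depth $D$ tends to one as $d\to\infty$, uniformly in $D\ge d$.*

**Theorem 5** *In this model, frozen FALCONS visits only states with $g_0(s)+h_0(s)\le C^*$. For fixed $d$, the expected number of states that it visits stays bounded as $D\to\infty$ if and only if $p<1/b$.*

**With learning, any error rate is too high:** We prove Theorem 4. Call the edge from a side state $x$ to a child $y$ *open* if it has weight 0 or if $y$ precedes $\pi(x)$ in the ordering at $x$. This device is adapted from the study of rotor walks (Angel & Holroyd 2011). Call $x$ *remote* if its grandparent has $K\ge5$. Descendants of remote states are remote.

We claim that if a remote state $x$ is visited, then so is every child behind an open edge. Let $v$ be $x$ or $\pi(x)$, and suppose that $v$ has an unvisited child $y$. By consistency, every successor $z$ of $v$ satisfies $h(z)\le h_0(y)+2\le h_0(z)+4$. Thus $\Delta_h(z)<K(z)$, and Lemma 2 gives $\Delta_g(z)=\Delta_h(z)$. All three methods then move from $v$ to the first successor in the ordering that minimizes $h$.

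In particular, the first move into $x$ is greedy and leaves $h(\pi(x))=h_0(x)+1$. An unvisited child behind an open edge has either a smaller h-value than $\pi(x)$, or the same h-value and an earlier position. No such child can exist when the agent first returns to $\pi(x)$. This proves the claim.

Fix a side state $x$ attached to the start with $n(x)=7$. Let $E$ be the event that the seven edges above $x$ and the first eight edges of the shortest path have weight 0. It has probability $p^{15}$. Given $E$, the state $x$ is remote and $sd(x)+h_0(x)\le d-1$, so $x$ is visited by Lemma 1. Independently of $E$, the open edges below $x$ form a branching process with mean offspring $b(1+p)/2>1$. Its generation $D-7$ gives the bound on the expectation.

Let $\theta>0$ be the survival probability of this process on an infinite tree. Fix $k$, choose $b^k$ side states attached to the start at distance $k+1$, and fix a downward path of seven edges from each. Independently and with probability at least $p^7\theta$, each path has weight 0 and continues along open edges to depth $D$. By Lemma 1, the ends of all these paths are visited if the shortest path has more than $2(k+8)$ edges of weight 0. The probability of the latter event tends to one as $d\to\infty$. Letting $k$ grow completes the proof. ∎

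**Without learning, the threshold is $1/b$:** We prove Theorem 5. Suppose that frozen FALCONS selects $z$ although another successor $y$ has $h(y)<h(z)$. Then $\varphi(y)>\varphi(z)$, so $g_0(y)-g_0(z)>h(z)-h(y)\ge1$. All values are integers, and the left side is at most 2. Hence $z$ is the parent, $y$ is a child behind an edge of weight 1, and $h(y)=h(z)-1$. In particular, all moves to children are greedy.

We show by induction on time that every move from a side state $x$ to its parent is greedy and leaves $\Delta_h(x)$ even. Let $e$ be the h-value of $x$ when it was last entered from above. Then $e-h_0(x)$ is even and $h(\pi(x))=e+1$. If the return were not greedy, some child $y$ would have $h(y)=e$ and $h_0(y)=h_0(x)+1$. Then $\Delta_h(y)$ would be odd, contrary to the induction hypothesis. So the return is greedy and sets $h(x)=e+2$.

Let $W(x)$ be the weight of the path from $x$ to the shortest path, so that $g_0(x)+h_0(x)=h_0(s_{start})+2W(x)$. Call the value of $\varphi(x)$ when a side state $x$ is entered from above an *entry value*. All entry values have the parity of $h_0(s_{start})$.

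We show by induction that all entry values are at most $C^*$. If $u=\pi(x)$ lies on the shortest path, this holds because the next state on that path has an f-value of at most $C^*$. Otherwise, let $L\le C^*$ be the latest entry value of $u$. That entry was greedy, so $\varphi(\pi(u))\le L+1$. Since $x$ is chosen over $\pi(u)$, we have $\varphi(x)\le\max(L+1,C^*)$. Parity excludes $\varphi(x)=L+1$, so $\varphi(x)\le C^*$. This proves the first statement.

Visited side states thus have $W(x)\le d/2$. The expected number of visited states is therefore at most
$$(d+1)\sum_{n\ge0}b^n\sum_{j\le d/2}\binom nj p^{\,n-j},$$
which is finite if $bp<1$.

Conversely, the first move into a side state $x$ leaves $h(\pi(x))=h_0(x)+1$, and the return is greedy. So every child behind an edge of weight 0 is visited. Using the event $E$ again, the expected number of visited states is at least $p^{15}\sum_{j=0}^{D-7}(bp)^j$, which is unbounded if $bp\ge1$. ∎

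## Domains with Cycles

Lemma 3 is weak in domains with long simple paths, and we now give a different bound. Call a state $s\ne s_{start}$ a *pit* if $g_0(s)<c(s,z)+g_0(z)$ for all successors $z$. Let $\Lambda$ be the maximum of $g_0(s)+gd(s)$ over the start and all pits. Note that $\Lambda\ge C^*$.

**Theorem 6** *Frozen FALCONS visits only states with $g_0(s)+h_0(s)\le\Lambda$.*

*Proof.* We show that $\varphi(s)\le\Lambda$ whenever the agent arrives in a state $s$. This holds at the beginning of each trial. Since $h(s_{start})\le\Lambda$, it suffices to find a successor $z$ of the current state $s\ne s_{goal}$ with $\varphi(z)\le\Lambda$.

If $s$ is the start or a pit, let $z$ be the next state on a shortest path from $s$ to the goal. Then $\varphi(z)\le g_0(s)+c(s,z)+gd(z)\le\Lambda$. Otherwise, some $z$ has $g_0(z)=g_0(s)-c(s,z)$, and consistency gives $\varphi(z)\le\varphi(s)\le\Lambda$. ∎

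If $g_0=sd$, there are no pits and no g-value ever changes. FALCONS then visits all states with $sd+h_0<C^*$ and none with $sd+h_0>C^*$, which is the guarantee that A\* has (Dechter & Pearl 1985).

**FALCONS can run away in a gridworld:** Consider four-connected unit-cost grids with cells $(i,j)$, where $|i|,|j|\le N$, and Manhattan distances as initial values. Every pit is adjacent to a blocked cell. For a fixed start, goal, and set of blocked cells, Theorem 6 therefore confines frozen FALCONS to a region that does not grow with $N$.

Six blocked cells suffice to defeat FALCONS. Let $N\ge3$, let the start be $(0,0)$, and let the goal be $(-2,0)$. Block $(-1,0)$, $(1,0)$, $(0,-1)$, $(-1,1)$, $(0,2)$, and $(1,2)$, and let every ordering put east first. Write $u=(0,1)$ and $v=(1,1)$. The first trial begins
$$s_{start},\ u,\ s_{start},\ u,\ v,\ u,\ s_{start},\ u,\ v,\ (2,1),\ (2,0).$$
At this point, $s_{start}$, $u$, $v$, and $(2,1)$ have the values $0/8$, $1/7$, $2/6$, and $3/5$.

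When the agent arrives in $(i,0)$ with $2\le i<N$, all successors have the values $(i+1)/(i+3)$. It raises its own cell to $(i+2)/(i+4)$ and moves east, where the situation repeats. It thus travels to $(N,0)$, however large $N$ is. Each g update fills a local minimum of the g-values and creates another one a cell farther out.

**With cycles, accuracy alone is not enough:** Theorem 3 does not extend to all domains for any $\alpha<1$, even if $\beta=0$. Take a ladder with a rail $z_0,\dots,z_n$ of edges of cost 4, a rail $y_0,\dots,y_n$ of edges of cost 1, and rungs $(z_i,y_i)$ of cost 3. Add a path $s_{start},z_0,t,s_{goal}$ with edges of cost $M>12$. With $F=3M-6$, use the following initial values.

| state | $s_{start}$ | $z_i$ | $y_i$ | $t$ | $s_{goal}$ |
|---|---|---|---|---|---|
| $g_0$ | $0$ | $M+i$ | $M+i+3$ | $2M$ | $F$ |
| $h_0$ | $F$ | $2M+i-6$ | $2M+i-3$ | $M$ | $0$ |

These values are consistent and err by at most 12, so they have accuracy $1-12/M$. Frozen FALCONS begins with $s_{start},z_0,s_{start},z_0,z_1$, after which $h(s_{start})=F+5$ and $\Delta_h(z_0)=5$.

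Suppose that it arrives in $z_i$, where $1\le i<n$, with $\Delta_h(z_{i-1})=5$. The f-values of $z_{i-1}$, $y_i$, and $z_{i+1}$ exceed $F$ by $2i+3$, $2i+6$, and $\max(2i+2,5)$. Their values of $c+h$ exceed $h_0(z_i)$ by 8, 6, and 5. The agent therefore sets $\Delta_h(z_i)=5$ and moves to $z_{i+1}$. It reaches $z_n$ for every $n$, although $C^*=3M$ does not depend on $n$.

## Learning the g-Values from Above

FALCONS learns lower bounds on the start distances, whereas A\* maintains upper bounds. RIBS (Sturtevant, Bulitko, & Björnsson 2010) and f-LRTA\* (Sturtevant & Bulitko 2011) brought such upper bounds to real-time search, and RIBS stays focused by backtracking. We observe that the successor-selection rule of FALCONS needs nothing else.

Initialize $g(s_{start})=0$ and all other g-values to $\infty$. Delete the g update from Step 3. Before each execution of Step 2, set $g(z):=\min(g(z),\,g(s)+c(s,z))$ for all $z\in succ(s)$.

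**Theorem 7** *This method converges to a shortest path and visits only states with $sd(s)+h_0(s)\le C^*$.*

*Proof.* Finite g-values are sums of costs and only decrease, so they change finitely often. Also, $g(q)\le g(s)+c(s,q)$ holds for all successors $q$ in Step 2. The proof of Lemma 1 therefore applies.

We claim that $g(s)+h(s)\le h(s_{start})$ on every arrival. For a move from the start, this holds because a greedy successor has $g+h$ at most the updated $h(s_{start})$. In any other state $s$, the successor $z$ that last lowered $g(s)$ satisfies $g(z)+c(s,z)\le g(s)$. By consistency, $g(z)+h(z)\le g(s)+h(s)\le h(s_{start})$, so the chosen successor obeys the same bound. The theorem follows from $g\ge sd$, $h\ge h_0$, and $h(s_{start})\le C^*$. ∎

This guarantee has a price. At the goal, the invariant forces $h(s_{start})=C^*$, so the first trial already visits every state with $sd+h_0<C^*$. On the trees of Theorem 2, that trial is exponentially long, while the first trial of frozen FALCONS takes $d$ moves.

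## Discussion of Results and Future Work

Table 1 collects the results for uniform trees.

| method | all weights $\alpha<1$ | random weights, $0<p<1$ (in expectation) |
|---|---|---|
| LRTA\*, TB-LRTA\*, FALCONS | never | never |
| frozen FALCONS | iff $\alpha>1/3$ | iff $p<1/b$ |
| g-values learned from above | always | always |

*Table 1: When the Number of Visited States Is Bounded Independently of $D$ for Every $d$*

These results support the idea of moving to a smallest f-value, since frozen FALCONS beats LRTA\* by an unbounded factor on these trees. They do not support the further suggestion that more accurate g-values must sharpen the focus (Furcy & Koenig 2000). Every update makes a g-value more accurate, yet allowing a rise of $\beta\le2$ moves the threshold up by $\beta/3$. Successor selection compares the g-values of nearby states, and raising only the visited ones distorts this comparison. By Theorem 1, no other monotone way of combining the two learned values can repair it.

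Our lower bounds are asymptotic, and the constant $R$ grows like $(1-\alpha)^{-2}$. They do not predict the outcome on small benchmarks with many cycles, where the g updates often help. We have not determined the exact exponent of frozen FALCONS for $\alpha>1/3$, which lies between $(1-\alpha)/(1+\alpha)$ and $(1-\alpha)/(3\alpha-1)$. It also remains open how the thresholds change with larger lookaheads or with the stronger updates of eFALCONS (Furcy & Koenig 2001).

## Conclusions

We asked whether f-values confine FALCONS as they confine A\*. On uniform trees with a deep goal and any fixed relative heuristic error, they do not: FALCONS visits almost every state, because its learned g-values copy its h-values. Limiting the rise of each g-value to $\beta$ restores the focus on these trees exactly when the accuracy exceeds $(1+\beta)/3$. With random integer heuristic values, freezing the g-values restores it in expectation exactly when $p<1/b$. In general undirected domains with consistent values, the same successor-selection rule stays among the states that A\* may expand if the g-values are exact or are learned from above.

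## References

Angel, O., and Holroyd, A. 2011. Rotor walks on general trees. *SIAM Journal on Discrete Mathematics* 25(1):423–446.

Bulitko, V. K., and Bulitko, V. 2009. On backtracking in real-time heuristic search. arXiv:0912.3228.

Dechter, R., and Pearl, J. 1985. Generalized best-first search strategies and the optimality of A\*. *Journal of the ACM* 32(3):505–536.

DePavia, A.; Tani, E.; and Vakilian, A. 2024. Learning-based algorithms for graph searching problems. arXiv:2402.17736.

Furcy, D., and Koenig, S. 2000. Speeding up the convergence of real-time search. In *Proceedings of the National Conference on Artificial Intelligence*.

Furcy, D., and Koenig, S. 2001. Combining two fast-learning real-time search algorithms yields even faster learning. In *Proceedings of the European Conference on Planning*.

Gaschnig, J. 1979. *Performance Measurement and Analysis of Certain Search Algorithms*. Ph.D. dissertation, Carnegie Mellon University.

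Karp, R., and Pearl, J. 1983. Searching for an optimal path in a tree with random costs. *Artificial Intelligence* 21:99–116.

Koenig, S., and Simmons, R. 1993. Complexity analysis of real-time reinforcement learning. In *Proceedings of the National Conference on Artificial Intelligence*.

Korf, R. 1990. Real-time heuristic search. *Artificial Intelligence* 42(2-3):189–211.

Pearl, J. 1985. *Heuristics: Intelligent Search Strategies for Computer Problem Solving*. Addison-Wesley.

Pohl, I. 1977. Practical and theoretical considerations in heuristic search algorithms. In *Machine Intelligence 8*.

Russell, S., and Norvig, P. 2010. *Artificial Intelligence: A Modern Approach*. Third edition. Prentice Hall.

Shimbo, M., and Ishida, T. 2003. Controlling the learning process of real-time heuristic search. *Artificial Intelligence* 146(1):1–41.

Shue, L.-Y., and Zamani, R. 1993. An admissible heuristic search algorithm. In *Proceedings of the International Symposium on Methodologies for Intelligent Systems*.

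Sturtevant, N., and Bulitko, V. 2011. Learning where you are going and from whence you came: h- and g-cost learning in real-time heuristic search. In *Proceedings of the International Joint Conference on Artificial Intelligence*.

Sturtevant, N., and Bulitko, V. 2016. Scrubbing during learning in real-time heuristic search. *Journal of Artificial Intelligence Research* 57:307–343.

Sturtevant, N.; Bulitko, V.; and Björnsson, Y. 2010. On learning in agent-centered search. In *Proceedings of the International Conference on Autonomous Agents and Multiagent Systems*.
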